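# Mixing Time versus Cost per Step for Exact MCMC with Well-Conditioned Unimodal Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Folklore holds that Metropolis-Hastings mixes quickly on unimodal targets with light tails. In high dimension this is known to fail for local proposals, which leaves open whether a better proposal would rescue it. We consider densities on $\mathbb R^d$ whose negative logarithm is smooth and strongly quasi-convex, with known mode and a fixed, sufficiently large condition number. Among all Markov kernels that leave every such target exactly invariant and evaluate the density at most $k$ times in each step, where $2\le k\le d^2$ and $d$ is large, the best worst-case mixing time is $\exp(\Theta(\min\{d,d^2/k\}))$, up to a constant factor. The lower bound assumes neither locality nor reversibility, and has versions for gradients, higher derivatives, ensembles and parallel tempering. The upper bound is attained by annealed random-walk Metropolis steps. We also deduce that drawing one approximate sample from this class, by any method, takes $\Theta(d^2)$ density evaluations.

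**Keywords:** Metropolis-Hastings, Markov chain Monte Carlo, spectral gap, query complexity.

## 1. Introduction

The Metropolis-Hastings algorithm turns almost any proposal into a Markov chain that preserves the target exactly, using a few evaluations of an unnormalized density per step. When such a chain mixes slowly, multimodality usually takes the blame, and it is widely believed that a reasonable proposal will do well on any unimodal target with light tails. Johndrow and Smith [12] gave a quantitative version of this belief on the real line. They also proposed convexity of the level sets as the notion of unimodality in $\mathbb R^d$, where their path argument gives bounds exponential in $d$.

For local proposals some exponential loss is unavoidable [2, 5]. A unimodal density can divide its mass between a small region where the density is high and a large region where it is low, with almost no mass in between. This does not settle the matter, because Metropolis-Hastings proposals need not be local. A spherically symmetric example, for instance, can be sampled by updating the radius and the direction in turn. The question is whether *any* affordable choice of proposal makes the folklore true.

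We answer this question for well-conditioned unimodal targets, and for all exactly invariant kernels with a fixed budget per step. With $k$ density evaluations per step, the optimal worst-case mixing time is exponential in $\min\{d,d^2/k\}$ (Theorem 3.1). Polynomial mixing is therefore possible precisely when a step may use at least of order $d^2/\log d$ evaluations. In contrast, two evaluations per step give relaxation time $O(d)$ on well-conditioned log-concave targets [1].

In our hard examples the sampler knows where both regions are, but does not know their relative weight. With $k$ evaluations it can determine the logarithm of that weight only to within about $d/\sqrt k$. It must also preserve similar-looking targets on which the inner region is much lighter, so it can rarely afford to enter that region. For the matching upper bound, we write a constant fraction of the target as a mixture of log-concave distributions and anneal through them. The main estimate bounds the entropy dissipated during annealing with no logarithmic loss.

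### 1.1 Related Work

Chandrasekaran, Deshpande and Vempala [5] show that densities with convex level sets can have exponentially small isoperimetric constants. The closest work to ours is by Bandeira, Maillard, Nickl and Wang [2]. They prove exponential hitting time bounds on unimodal posteriors for chains with small steps and cold starts, and ask whether non-local methods can overcome such barriers. Theorem 3.1 answers the corresponding question for the targets studied here. Lower bounds for particular algorithms appear in [14, 22]. Samplers that work with level sets are studied in [11, 18].

Query lower bounds for log-concave sampling are proved in [6]. Ge, Lee and Lu [9] prove a bound of $d^{1-o(1)}$ queries for normalizing constants, and the second construction in Lemma 4.3 adapts their product of random cells. Random determinants were used for quadratic lower bounds on volume computation by Rademacher and Vempala [19]. Those results bound the total number of queries. We use exact invariance to turn difficulty of this kind into an exponential bound on the mixing time.

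Our sampler belongs to the family of tempered transitions and nonequilibrium moves [15, 16]. The path identity behind it is due to Jarzynski and Crooks [7, 10]. Making a quasi-convex function convex by exponentiating it is classical [3]. Our conductance estimate for random-walk Metropolis follows Andrieu, Lee, Power and Wang [1].

## 2. Notation and Standing Assumptions

A potential $U:\mathbb R^d\to\mathbb R$ defines a target $\mu=\mu_U$ with density proportional to $p=e^{-U}$. The mixing time of a kernel $\mathcal P$ with invariant law $\mu$ is
$$\tau(\mathcal P)=\min\{t:\ \sup_x\|\delta_x\mathcal P^t-\mu\|_{\rm TV}<1/4\}.$$
If $\mathcal P$ is reversible, $\tau_{\rm rel}(\mathcal P)$ is the inverse of its absolute spectral gap, and $\mathcal E_{\mathcal P}(f)=\frac12\iint(f(x)-f(y))^2\mu(dx)\mathcal P(x,dy)$ is its Dirichlet form. The *overlap* of two probability measures is one minus their total variation distance. We write $\|\cdot\|$ for Euclidean and operator norms, and $G$ for a standard Gaussian vector.

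**Definition 2.1.** For $\kappa\ge1$, the class $\mathcal U(d,\kappa)$ consists of the $C^2$ potentials satisfying

1. $U(0)=\min U=0$;
2. $\|\nabla^2U(x)\|\le\kappa$ for all $x$;
3. for all $x,y$ and $t\in[0,1]$,
$$U((1-t)x+ty)\le\max\{U(x),U(y)\}-\tfrac12t(1-t)\|x-y\|^2.\tag{1}$$

Condition (1) is Polyak's strong quasi-convexity [17]. It implies that $p$ is unimodal along every line, as in [12], and that $p$ has Gaussian tails. We call $\kappa$ the condition number.

We consider three kinds of query.

- A *point query* returns $U(x)$.
- A *line query* returns the whole restriction of $U$ to a chosen line.
- A *local query* returns $U(x)$ and all derivatives of $U$ that exist at $x$.

A line query is at least as informative as a point query, and $d$ line queries determine a gradient.

**Definition 2.2.** An *exact sampler with $k$ queries per step* is a measurable randomized procedure that, given a state $x$, makes at most $k$ adaptive queries and returns a new state. It may depend on $d$, $\kappa$ and $k$, but has no other access to $U$. We require the resulting kernel $\mathcal P_U$ to satisfy $\mu_U\mathcal P_U=\mu_U$ for every $U\in\mathcal U(d,\kappa)$.

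Computation between queries is unrestricted. Random-walk Metropolis uses two point queries. Hit-and-run uses one line query, and a sweep of the Gibbs sampler uses $d$. Metropolis-Hastings with any proposal built from derivatives at the current point uses two local queries.

An *exact $N$-replica sampler* is defined in the same way, except that its state is $(x_1,\dots,x_N,z)$ and it must preserve
$$\Pi_U=\mu_{\gamma_1U}\otimes\cdots\otimes\mu_{\gamma_NU}\otimes\zeta .$$
Here $\gamma_1=1$ and $\gamma_i\in(0,1]$, and neither the $\gamma_i$ nor the auxiliary law $\zeta$ depend on $U$. This covers persistent momenta, ensemble samplers and parallel tempering with a fixed ladder. Every value of $U$ consulted in a step counts as a query, even if an earlier step computed it.

## 3. Main Result

**Theorem 3.1.** *There are universal constants $\kappa_0$ and $c>0$ such that, for each $\kappa\ge\kappa_0$, there are $C=C(\kappa)$ and $d_0=d_0(\kappa)$ with the following property. Let $d\ge d_0$ and $2\le k\le d^2$, and put*
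$$D=\min\{d,\ d^2/k\}.$$

1. *For every exact sampler with $k$ line queries per step, there is $U\in\mathcal U(d,\kappa)$ such that $\tau(\mathcal P_U)\ge c\,e^{cD}$. If $\mathcal P_U$ is reversible, then also $\tau_{\rm rel}(\mathcal P_U)\ge c\,e^{cD}$.*
2. *There is a reversible exact sampler with $k$ point queries per step such that $\tau(\mathcal P_U)\le e^{CD}$ and $\tau_{\rm rel}(\mathcal P_U)\le e^{CD}$ for every $U\in\mathcal U(d,\kappa)$.*

In particular, an exact sampler that evaluates $U$ and $\nabla U$ at $g\le d$ points per step has worst-case mixing time at least $ce^{cd/g}$. The proof of part 1 starts the chain from a law with density at most $3$ relative to the target, so a warm start does not remove the obstruction. It also persists with replicas and higher derivatives.

**Theorem 3.2.** *Let $\kappa\ge\kappa_0$, $d\ge d_0$ and $k,N\ge1$. For every exact $N$-replica sampler with $k$ queries per step, there is $U\in\mathcal U(d,\kappa)$ such that*
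$$\tau(\mathcal P_U)\ge\frac{c}{\sqrt N}\,e^{cD},$$
*where $c>0$ is universal, $D=\min\{d,d^2/k\}$ for line queries, and $D=d/(k\log^7d)$ for local queries.*

**Corollary 3.3.** *Fix $\kappa\ge\kappa_0$. Consider arbitrary randomized algorithms whose output is within total variation distance $1/20$ of $\mu_U$ for every $U\in\mathcal U(d,\kappa)$. The least worst-case number of point queries, or of line queries, used by such an algorithm is $\Theta(d^2)$.*

The exponential lower bounds need exact invariance and a budget that holds in every step. They do not cover adaptive, unadjusted or sequential Monte Carlo methods, to which only Corollary 3.3 applies. We have not optimized $C(\kappa)$, which grows very quickly in our proof. We do not claim that the bounds for gradient or local queries are attained.

## 4. Proofs

Sections 4.1 and 4.2 contain the lower bound, and all constants there are universal. Sections 4.3 to 4.6 contain the upper bound, and constants there depend only on $\kappa$. Throughout, $d$ is large, and $c,C$ may change from line to line. We use Gaussian concentration and isoperimetry [13], and the Chernoff bound
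$$\Pr(\|G\|^2>td)\le e^{-d(t-1-\log t)/2},\qquad t>1,\quad G\in\mathbb R^d.\tag{2}$$

### 4.1 Unimodal Targets with Two Phases

The first lemma hides a normalizing constant inside a unimodal target. Call a smooth function $H:\mathbb R^d\to\mathbb R$ *small* if $H(0)=0$, $\nabla H(0)=0$ and $\|\nabla^2H\|\le\epsilon$ everywhere. The universal constant $\epsilon\le10^{-3}$ is chosen below. For small $H$ put
$$F(H)=\log\mathbf E\,e^{-H(G)}.$$
Since $|H(x)|\le\epsilon\|x\|^2/2$, we have $|F(H)|\le\epsilon d$. Let $B=\{x:\|x\|^2\le6d\}$.

**Lemma 4.1.** *Fix a number $F_*$ with $|F_*|\le d/2$. One can assign a potential $U_H$ to each smooth $H$ so that:*

*(a) $U_H(x)$ is a fixed smooth function of $x$ and $H(x)$, and does not depend on $H$ when $x\notin B$.*

*(b) If $H$ is small, then $B=\{U_H\le3d\}$, and $U_H$ belongs to $\mathcal U(d,\kappa_0)$ after a fixed dilation of $\mathbb R^d$.*

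*(c) Uniformly over small $H$ and over $F_*$, the target $\mu$ defined by $U_H$ satisfies*
$$\mu(B)/\mu(B^c)=(1+o(1))\,e^{F(H)-F_*}.$$

A fixed dilation changes neither query counts nor mixing times, so we ignore it after this proof.

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Put
$$V_H(x)=\tfrac12\|x\|^2+\chi(\|x\|^2/d)H(x).$$
The cutoff is supported in $\{\|x\|^2\le5d\}$, has gradient $O(d^{-1/2})$, and has Hessian $O(1/d)$. If $H$ is small, the second term therefore has Hessian $O(\epsilon)$. Choose $\epsilon$ so that $\frac12I\preceq\nabla^2V_H\preceq2I$.

Let $\lambda=e^{-10}$. For a parameter $v\in[3,8]$, define
$$\phi_v(0)=0,\qquad\phi_v'(t)=\lambda+(1-\lambda)\chi(t-v+4),\qquad U_H=d\,\phi_v(V_H/d).$$
Property (a) is clear. Suppose from now on that $H$ is small. Then $B=\{V_H\le3d\}=\{U_H\le3d\}$, and $U_H=V_H$ on $B$.

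Since $\phi_v'\ge\lambda$, strong convexity of $V_H$ gives (1) with $\lambda/4$ in place of $1/2$. Moreover,
$$\nabla^2U_H=\phi_v'\,\nabla^2V_H+d^{-1}\phi_v''\,\nabla V_H\nabla V_H^{\mathsf T}.$$
This is bounded by a universal constant, because $\phi_v''$ vanishes unless $V_H\le9d$, and there $\|\nabla V_H\|^2=O(d)$. So $x\mapsto U_H(\sqrt{2/\lambda}\,x)$ lies in $\mathcal U(d,\kappa_0)$ for a universal $\kappa_0$. This proves (b).

For (c), note that the cutoff equals $1$ on $\{\|x\|^2\le4d\}$. By (2),
$$\Big|(2\pi)^{-d/2}\!\int_Be^{-U_H}-e^{F(H)}\Big|\le\mathbf E\big[e^{\epsilon\|G\|^2/2};\,\|G\|^2>4d\big]=\frac{\Pr(\|G\|^2>4(1-\epsilon)d)}{(1-\epsilon)^{d/2}}\le e^{-d/2}.$$
This is $o(e^{F(H)})$. It remains to choose $v$ so that the outer mass $Z(v)=(2\pi)^{-d/2}\int_{B^c}e^{-U_H}$ equals $e^{F_*}$. For $t\ge0$,
$$\min\{t,\ (1-\lambda)v+\lambda t\}\le\phi_v(t)\le v+1+\lambda t.$$
Hence
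$$Z(3)\ge\tfrac12e^{-4d}\lambda^{-d/2}=\tfrac12e^d,\qquad Z(8)\le\Pr(\|G\|^2>6d)+e^{-8(1-\lambda)d}\lambda^{-d/2}\le e^{-d}.$$
Since $Z$ is continuous and does not depend on $H$, a suitable $v$ exists. ∎

### 4.2 Slow Mixing: From Indistinguishable Targets to Bottlenecks

Let $\Delta\ge1$. Call two laws $\mathbf P_0,\mathbf P_1$ for a random $H$ a *$\Delta$-hard pair* for $k$ queries if the following hold for some $|F_*|\le d/2$.

- **(H1)** $\mathbf P_1(H\text{ is small and }|F(H)-F_*|\le0.1)\ge0.9$.
- **(H2)** $\mathbf P_0(H\text{ is small and }F(H)\le F_*-\Delta)\ge1-e^{-\Delta}$.
- **(H3)** Suppose a procedure makes at most $k$ queries to $U_H$, and its other inputs have a fixed law independent of $H$. Then every event $E$ determined by its output satisfies $\mathbf P_1(E)^2\le e^{\Delta/2}\mathbf P_0(E)$.

If $H$ is not small, the answers may be inconsistent with Definition 2.1. We extend the procedure to such answers arbitrarily, keeping its budget.

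**Lemma 4.2.** *Suppose there is a $\Delta$-hard pair for $k$ queries. Then every exact $N$-replica sampler with $k$ queries per step has $\tau\ge cN^{-1/2}e^{\Delta/4}$ on some $U_H$ with $H$ small. If its kernel is reversible, the same bound holds for $\tau_{\rm rel}$.*

*Proof.* Let $A$ be the set of states with $x_i\notin B$ for all $i$, and write $\Pi=\Pi_{U_H}$. By Lemma 4.1(a), the law $\rho=\Pi(\cdot\mid A)$ does not depend on $H$. Let $\mathrm{esc}(H)$ be the probability that one step started from $\rho$ leaves $A$.

Suppose $H$ belongs to the event in (H2). Then $\mu(B)\le2e^{-\Delta}$. Since $B$ is a sublevel set of $U_H$, multiplying $U_H$ by $\gamma_i\le1$ cannot increase the probability of $B$. So $\Pi(A^c)\le2Ne^{-\Delta}$. Invariance gives $\Pi(A)\,\mathrm{esc}(H)\le\Pi(A^c)$, and therefore
$$\mathrm{esc}(H)\le2\Pi(A^c)\le4Ne^{-\Delta}.$$
It follows that $\mathbf E_0\,\mathrm{esc}(H)\le5Ne^{-\Delta}$. Applying (H3) to one step from $\rho$ gives
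$$\mathbf E_1\,\mathrm{esc}(H)\le\sqrt{5N}\,e^{-\Delta/4}.$$
Thus some $H$ in the event in (H1) has $\mathrm{esc}(H)\le3\sqrt Ne^{-\Delta/4}$. For this $H$ we have $\mu(B)\in[0.45,0.55]$, and so $\Pi(A^c)\ge0.45$.

Start the chain from $\rho$. By invariance its law at every time is at most $\Pi/\Pi(A)$, whose restriction to $A$ is $\rho$. The probability of leaving $A$ within $t$ steps is therefore at most $t\,\mathrm{esc}(H)$. This gives $\tau\,\mathrm{esc}(H)\ge0.45-0.25$. In the reversible case, the test function $\mathbf 1_A$ shows that the spectral gap is at most $\mathrm{esc}(H)/\Pi(A^c)$. ∎

**Lemma 4.3.** *Let $D$ be as in Theorem 3.2, for either line queries or local queries. There is a universal $c>0$ such that, whenever $cD\ge1$, a $\Delta$-hard pair for $k$ queries exists with $\Delta\ge cD$.*

*Proof for line queries.* Let $d_1=\lfloor d/2\rfloor$, and let $x'$ and $x''$ be the first and second groups of $d_1$ coordinates of $x$. Take $H(x)=\langle x',Mx''\rangle$ for a $d_1\times d_1$ matrix $M$. This is small when $\|M\|\le\epsilon$. In that case, in terms of the singular values $s_i$ of $M$,
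$$F(M)=-\tfrac12\sum_i\log(1-s_i^2).$$

Let $M_0$ have independent $N(0,\sigma^2)$ entries, with $\sigma=\epsilon/(4\sqrt d)$. For $0<\delta\le1/2$, put $M_1=\sqrt{1+\delta}\,M_0$, and let $\mathbf P_i$ be the law of $M_i$. Set $c_1=\epsilon^2/800$ and $\Delta=c_1\delta d$, and suppose $\Delta\ge1$.

We have $\mathbf E\|M_0\|\le2\sigma\sqrt{d_1}$ [8]. By concentration, outside an event of probability $2e^{-d}$,
$$\|M_1\|\le\epsilon\qquad\text{and}\qquad\|M_0\|_{\rm HS}^2\ge\epsilon^2d/200.$$
When these hold, convexity of $u\mapsto-\log(1-u)$ gives
$$F(M_1)\ge(1+\delta)F(M_0)\ge F(M_0)+\tfrac\delta2\|M_0\|^2_{\rm HS}\ge F(M_0)+2\Delta.\tag{3}$$

On the convex set $\{\|M\|\le\epsilon\}$, the gradient $\nabla F=M(I-M^{\mathsf T}M)^{-1}$ has Hilbert-Schmidt norm at most $\epsilon\sqrt d$. Extend $F$ to all matrices with the same Lipschitz constant, and put $F_*=\mathbf EF(M_1)$. Gaussian concentration gives
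$$\Pr(|F(M_1)-F_*|>t)\le2e^{-t^2/(2\epsilon^4)}.$$
Taking $t=0.1$ proves (H1) and shows that $|F_*|\le d/2$. Taking $t=\Delta$ and using (3) proves (H2).

By Lemma 4.1(a), the restriction of $U_H$ to a line is determined by the three coefficients of $H$ on that line. These are linear functionals of $M$. So we may suppose that the procedure reads $3k$ adaptively chosen linear functionals. By Gram-Schmidt and padding, we may suppose that they are orthonormal and that there are exactly $\min\{3k,d_1^2\}$ of them. By rotation invariance, the answers are then independent centered Gaussians, independent of the other inputs. Their variance is $\sigma^2$ under $\mathbf P_0$ and $(1+\delta)\sigma^2$ under $\mathbf P_1$.

The likelihood ratio of one answer has second moment $(1-\delta^2)^{-1/2}\le e^{\delta^2}$ under $\mathbf P_0$. By Cauchy-Schwarz,
$$\mathbf P_1(E)^2\le e^{3k\delta^2}\,\mathbf P_0(E).\tag{4}$$
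Choose $\delta=\frac{c_1}6\min\{1,d/k\}$. Then $3k\delta^2\le\Delta/2$, which proves (H3), and $\Delta=c_1^2D/6$.

*Proof for local queries.* Let $b=\lceil4\log_2d\rceil$ and $\ell=\lfloor d/b\rfloor$. Let $x^{(1)},\dots,x^{(\ell)}$ be disjoint blocks of $b$ coordinates. On $\mathbb R^b$ define
$$\psi(y)=c_2b^{-3}\prod_{i=1}^b\big(1-\chi(5b^2y_i^2)\big).$$
This function is even in each coordinate and vanishes near the coordinate hyperplanes. Its second partial derivatives are $O(c_2/b)$, so $\|\nabla^2\psi\|\le\epsilon$ for a small universal $c_2$. For any bits $\xi_{i,s}\in\{0,1\}$, indexed by $i\le\ell$ and $s\in\{\pm1\}^b$, the function
$$H(x)=\sum_{i=1}^\ell\xi_{i,\operatorname{sgn}x^{(i)}}\,\psi(x^{(i)})$$
is therefore small.

Let $w=\mathbf E[1-e^{-\psi(G)}]$. With probability at least $1/5$, all $b$ coordinates of $G$ exceed $1/b$ in absolute value, so $w\asymp b^{-3}$. If $\bar\xi_i$ denotes the average of the $2^b$ bits in block $i$, then
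$$F(H)=\sum_i\log(1-w\bar\xi_i).$$

Put $\delta=w/(16k)$. Let the bits be independent, with mean $1/2$ under $\mathbf P_0$ and mean $1/2-\delta$ under $\mathbf P_1$. Set
$$F_*=\ell\log\big(1-w(\tfrac12-\delta)\big),\qquad\Delta=\tfrac12\ell w\delta\ge cd/(k\log^7d).$$
By Hoeffding's inequality, all $\bar\xi_i$ are within $d^{-3/2}$ of their means with probability at least $1-e^{-d}$. On that event, $F(H)=F_*+o(1)$ under $\mathbf P_1$ and $F(H)\le F_*-2\Delta+o(1)$ under $\mathbf P_0$. This proves (H1) and (H2).

A local query is determined by at most $\ell$ bits. The likelihood ratio of each newly read bit has second moment $1+4\delta^2$ under $\mathbf P_0$. So (4) holds with exponent $4k\ell\delta^2=\Delta/2$, which is (H3). ∎

### 4.3 From Unimodal Targets to Log-Concave Mixtures

We turn to the upper bound. Fix $U\in\mathcal U(d,\kappa)$ and an integer $m$ with $d\le m\le d^2$. Taking $y=0$ and $t\downarrow0$ in (1), and using the Hessian bound, gives
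$$\tfrac12\|x\|^2\le\langle x,\nabla U(x)\rangle\le\kappa\|x\|^2,\qquad\tfrac14\|x\|^2\le U(x)\le\tfrac\kappa2\|x\|^2.\tag{5}$$
Put $r=\sqrt{d/(8\kappa)}$, and define a ball and a shell by
$$\Theta=\{\|x\|\le4\sqrt d\},\qquad S=\{r\le\|x\|\le4\sqrt d\}.$$

**Lemma 4.4.** *There are a function $W$, numbers $c\le\beta_0<\dots<\beta_m\le C$ with increments at most $C/m$, and functions $q_j\propto e^{-\beta_jW}\mathbf 1_\Theta$ such that:*

*(a) The $\beta_j$ do not depend on $U$, and $W(x)$ and all $q_j(x)$ can be computed from $x$ and $U(x)$.*

*(b) $W-\|x\|^2/4$ is convex. On $\Theta$, $W$ is $C\sqrt d$-Lipschitz and $0\le W\le Cd$.*

*(c) $\sum_jq_j\le p$ everywhere, $\sum_jq_j\ge p/3$ on $S$, and $q_j\ge e^{-Cd}\int p$ on $\Theta$.*

*Proof.* Fix $x\ne0$ and let $u=\nabla U(x)/\|\nabla U(x)\|$. For $v\perp u$, apply (1) to the points $x\pm sv$ with $t=1/2$, and let $s\to0$. This gives $v^{\mathsf T}\nabla^2U(x)v\ge\|v\|^2$. Hence, for real $t$,
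$$(v+tu)^{\mathsf T}\nabla^2U(x)(v+tu)\ge\|v\|^2-2\kappa|t|\|v\|-\kappa t^2\ge\tfrac12\|v\|^2-3\kappa^2t^2.$$
Since $\|\nabla U(x)\|\ge\|x\|/2$ by (5), it follows that
$$\nabla^2U+16\kappa^2\|x\|^{-2}\,\nabla U\nabla U^{\mathsf T}\succeq\tfrac12I.\tag{6}$$

Choose $K=K(\kappa)$ so that $e^{s/4}\ge e^{9\kappa^3}+s/4$ for all $s\ge K$. Put $n=r^2/K$, so that $n\asymp d$, and define
$$W(x)=\max\big\{ne^{U(x)/n},\ ne^{9\kappa^3}+\|x\|^2/4\big\}.$$
By (5), the second term is strictly larger on $\{\|x\|^2\le16\kappa^2n\}$. Outside this ball, the first term has Hessian
$$e^{U/n}\big(\nabla^2U+n^{-1}\nabla U\nabla U^{\mathsf T}\big)\succeq\tfrac12I$$
by (6). So $W-\|x\|^2/4$ is locally convex, and hence convex.

By the choice of $K$, the first term attains the maximum whenever $\|x\|\ge r$. On $\Theta$ we have $U/n\le\Lambda:=64\kappa^2K$. Since the convex function $W$ is largest on the boundary, $n\le W\le ne^\Lambda$ on $\Theta$. Both terms have gradient $O(\sqrt d)$ there, which completes (b). Note also that $(W/n)^{-n}\le p$, with equality on $S$.

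Let $\Psi(t)=\exp(-n(e^t-1-t))$ and $J=\int_{\mathbb R}\Psi$. Put $\eta=(\Lambda+2)/m$ and $\beta_j=e^{-\Lambda-1+j\eta}$. On $\Theta$ define
$$q_j=\frac\eta{2J}(e\beta_j)^ne^{-\beta_jW}=\frac\eta{2J}\,(W/n)^{-n}\,\Psi(t_j),\qquad t_j=\log(\beta_jW/n),$$
and set $q_j=0$ elsewhere. Then (a) holds.

The $t_j$ form a grid of mesh $\eta$ with $t_0\le-1$ and $t_m\ge1$. Since $\Psi$ is unimodal with maximum $1$, the sum $\eta\sum_j\Psi(t_j)$ is within $2\eta$ of $\int_{t_0}^{t_m}\Psi$. By Laplace's method, $J\sim\int_{-1}^1\Psi\sim\sqrt{2\pi/n}$, whereas $\eta=O(1/d)$. Therefore, uniformly on $\Theta$,
$$\sum_jq_j=(\tfrac12+o(1))(W/n)^{-n}.$$
This gives the first two claims in (c). The third follows from the definition of $q_j$, together with $\eta\ge d^{-2}$ and $\int p\le(4\pi)^{d/2}$. ∎

Let $\nu_j$ be the probability measure proportional to $q_j$, and put $a_j=\int q_j/\int p$. Then $\sum_ja_j\nu_j$ is at most $\mu$ everywhere and at least $\mu/3$ on $S$. The sampler does not know the weights $a_j$.

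### 4.4 Mixing for the Log-Concave Components

Caffarelli's theorem [4] says that if $V-a\|x\|^2/2$ is convex, possibly taking the value $+\infty$, then the law proportional to $e^{-V}$ is the image of the standard Gaussian under an $a^{-1/2}$-Lipschitz map. By Lemma 4.4(b), each $\nu_j$ therefore satisfies the Gaussian isoperimetric inequality up to a constant rescaling, and
$$\log\nu_j\big(e^{s(W-\nu_jW)}\big)\le Cds^2\qquad\text{for all }s\in\mathbb R.\tag{7}$$

Let $P_j$ be the kernel on $\Theta$ that holds with probability $1/2$, and otherwise makes a Metropolis step for $\nu_j$ with proposal $N(x,I/d)$. Part (c) of the next lemma says that a step which dissipates little entropy leaves the mean of $W$ close to equilibrium.

**Lemma 4.5.** *For every $j$:*

*(a) The acceptance probability is at least some $\alpha=\alpha(\kappa)>0$ on $\Theta$, and $\tau_{\rm rel}(P_j)\le Cd$.*

*(b) $\sup_{x\in\Theta}\|\delta_xP_j^t-\nu_j\|_{\rm TV}\le Ce^{-ct/d}$ for $t\ge Cd\log d$.*

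*(c) If a probability measure $\rho$ has bounded density relative to $\nu_j$, then*
$$|(\rho P_j)W-\nu_jW|\le Cd\sqrt{\mathrm{KL}(\rho\,|\,\nu_j)-\mathrm{KL}(\rho P_j\,|\,\nu_j)}.$$

*Proof.* Drop the index $j$, and write $Q(dx,dy)=\nu(dx)P(x,dy)$.

*Acceptance.* Let $x\in\Theta$ and $y=x+G/\sqrt d$. With probability at least $1/4$,
$$\|G\|^2\le2d,\qquad\langle G,x\rangle\le-\|x\|/2,\qquad\langle G,\nabla U(x)\rangle\le2\|\nabla U(x)\|.$$
On this event, $\|y\|^2\le\|x\|^2-\|x\|/\sqrt d+2$, so $y\in\Theta$. Also $U(y)\le U(x)+9\kappa$, and hence $W(y)\le W(x)+C$. This gives the bound $\alpha$.

*Conductance.* Suppose $x,y\in\Theta$ satisfy $\|x-y\|\le\alpha/\sqrt d$, with $W(x)\le W(y)$. Their proposal laws are within $\alpha/2$ in total variation. Any proposed point is at least as likely to be accepted from $y$ as from $x$. So $P(x,\cdot)$ and $P(y,\cdot)$ have overlap at least $\alpha/4$.

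Let $A\subset\Theta$ have $\nu(A)=v\in(0,1/2]$. Define
$$A_1=\{x\in A:P(x,A^c)<\alpha/8\},\qquad A_2=\{y\in\Theta\setminus A:P(y,A)<\alpha/8\},$$
and let $A_3$ be the rest of $\Theta$. The sets $A_1$ and $A_2$ are at distance at least $\alpha/\sqrt d$, and $2Q(A,A^c)\ge\alpha\nu(A_3)/8$. If $\nu(A_1)\le v/2$, then $\nu(A_3)\ge v/2$. Otherwise, Gaussian isoperimetry applied to $A_1$ gives $\nu(A_3)\ge cv\sqrt{\log(1/v)/d}$. In both cases,
$$Q(A,A^c)\ge v\,\Phi(v),\qquad\Phi(v):=c\min\big\{1,\sqrt{\log(1/v)/d}\big\}.\tag{8}$$
Cheeger's inequality now completes (a).

*Part (b).* Theorem 8 of [1] applies to a lazy reversible kernel satisfying (8). It states that an initial chi-squared divergence of at most $u\ge8$ is reduced to at most $\varepsilon\in(0,8)$ once the number of steps reaches
$$2+4\int_{4/u}^{1/2}\frac{dv}{v\Phi(v)^2}+\Phi(1/2)^{-2}\log(8/\varepsilon).$$
From any $x\in\Theta$, the first accepted move occurs by time $t/2$, except with probability $Ce^{-ct}$. Given its time, the new position has Lebesgue density at most $d^{d/2}/\alpha$. By Lemma 4.4(c) we may take $\log u=Cd\log d$. The displayed quantity is then at most $Cd\log d+Cd\log(8/\varepsilon)$, which proves (b).

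*Part (c).* Let $\nu(A)=v\le1/2$. By Jensen's inequality and (7), the mean of $W-\nu W$ conditional on $A$ has absolute value at most $C\sqrt{d\log(1/v)}$. It is also at most $Cd$. Comparing with (8) gives
$$|\operatorname{Cov}_\nu(\mathbf 1_A,W)|\le Cd\,Q(A,A^c).$$
By taking complements, this holds for every $A$. Integrating over the level sets of a bounded function $h$ gives
$$|\operatorname{Cov}_\nu(h,W)|\le Cd\iint|h(x)-h(y)|\,dQ.\tag{9}$$

Let $f=d\rho/d\nu$. Then $h=Pf$ is the density of $\rho P$. The entropy drop $E=\nu(f\log f)-\nu(h\log h)$ equals the relative entropy of $f(x)Q(dx,dy)$ with respect to $h(y)Q(dx,dy)$. By Pinsker's inequality,
$$\iint|f(x)-h(y)|\,dQ\le\sqrt{2E}.$$
Since $Q\ge\frac12\nu(dx)\delta_x(dy)$, this also gives $\nu|f-h|\le2\sqrt{2E}$. Hence $\iint|h(x)-h(y)|\,dQ\le3\sqrt{2E}$, and (9) proves (c). ∎

### 4.5 Overlap of Annealing Paths

Define a law $\mathbb M_j$ on paths $\omega=(x_0,\dots,x_m)\in\Theta^{m+1}$ as follows. Draw $x_j\sim\nu_j$. For $l=j+1,\dots,m$, draw $x_l\sim P_l(x_{l-1},\cdot)$. For $l=j,\dots,1$, draw $x_{l-1}\sim P_l(x_l,\cdot)$. Reversibility of $P_l$ gives
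$$\frac{d\mathbb M_l}{d\mathbb M_{l-1}}(\omega)=\frac{d\nu_l}{d\nu_{l-1}}(x_{l-1}),\qquad\frac{a_j\,d\mathbb M_j}{a_0\,d\mathbb M_0}(\omega)=\prod_{l=1}^j\frac{q_l(x_{l-1})}{q_{l-1}(x_{l-1})}.\tag{10}$$

**Lemma 4.6.** *For all $i,j$, the laws $\mathbb M_i$ and $\mathbb M_j$ have overlap at least $\theta:=\frac12e^{-Cd^2/m}$.*

*Proof.* Let $i<j$ and $L=\mathrm{KL}(\mathbb M_i\,|\,\mathbb M_j)$. This is finite because $W$ is bounded on $\Theta$. The overlap is at least $\frac12e^{-L}$ [21, Lemma 2.6], so it suffices to bound $L$.

Let $\rho_l$ be the law of $x_l$ under $\mathbb M_i$. Thus $\rho_i=\nu_i$ and $\rho_l=\rho_{l-1}P_l$ for $l>i$. By (10), $L=\sum_{l=i+1}^jw_l$, where
$$w_l=\rho_{l-1}\Big(\log\frac{d\nu_{l-1}}{d\nu_l}\Big)=\mathrm{KL}(\rho_{l-1}|\nu_l)-\mathrm{KL}(\rho_{l-1}|\nu_{l-1}).$$
Let $E_l=\mathrm{KL}(\rho_{l-1}|\nu_l)-\mathrm{KL}(\rho_l|\nu_l)\ge0$ be the entropy dissipated at step $l$, and put $E_i=0$. Telescoping gives
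$$\sum_{l=i+1}^jE_l=L-\mathrm{KL}(\rho_j|\nu_j)\le L.$$

On the other hand, $\log(d\nu_{l-1}/d\nu_l)$ equals $(\beta_l-\beta_{l-1})W$ plus a constant. Therefore
$$w_l=\mathrm{KL}(\nu_{l-1}|\nu_l)+(\beta_l-\beta_{l-1})(\rho_{l-1}W-\nu_{l-1}W)\le\frac{Cd}{m^2}+\frac{Cd}m\sqrt{E_{l-1}}.$$
Here the first term is bounded by (7) with $s=\beta_{l-1}-\beta_l$, and the second by Lemma 4.5(c). Summing and applying Cauchy-Schwarz,
$$L\le Cd/m+Cd\sqrt{L/m}.$$
Hence $L\le Cd^2/m$. ∎

### 4.6 Mixing on the Full State Space

We now define two moves. From $x$, the *annealing move* $T$ proceeds as follows.

1. Choose $j$ with probability $q_j(x)/p(x)$. With the remaining probability, stay at $x$ and stop.
2. Draw $x_j\sim P_j^m(x,\cdot)$, and extend it to a path $\omega$ as in the definition of $\mathbb M_j$.
3. Choose $j'\in\{0,\dots,m\}$ with probability proportional to $\prod_{l=1}^{j'}q_l(x_{l-1})/q_{l-1}(x_{l-1})$.
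4. Return $y\sim P_{j'}^m(x_{j'},\cdot)$.

From $x=su$, where $\|u\|=1$, the *radial move* $R$ proposes $s'u$ with $s'$ exponential of mean $\sqrt d$. It accepts with probability $1\wedge\varrho(s')/\varrho(s)$, where
$$\varrho(s)=s^{d-1}\exp\big(-U(su)+s/\sqrt d\big).$$
At the origin it uses a fixed direction and always accepts. This is a Metropolis-Hastings update of the radius, so it is $\mu$-reversible.

The kernel $\mathcal P=\frac12I+\frac14T+\frac14R$ uses at most $3m+1$ point queries per step.

**Lemma 4.7.** *The kernel $\mathcal P$ is $\mu$-reversible, and both $\tau_{\rm rel}(\mathcal P)$ and $\tau(\mathcal P)$ are at most $e^{Cd^2/m}$.*

*Proof.* *Reversibility.* Run $T$ from $x\sim\mu$, and consider the event that it does not stop in step 1. The pair $(j,\omega)$ has sub-probability law $a_j\mathbb M_j(d\omega)$. Given this pair, $x$ has law $P_j^m(x_j,\cdot)$, by reversibility of $P_j$. By (10), step 3 draws from the conditional law of $j$ given $\omega$. So $(j,x)$ and $(j',y)$ are conditionally independent and identically distributed given $\omega$. In particular, $T$ is reversible.

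*Relaxation time.* Fix $f\in L^2(\mu)$. Put $f_j=\nu_jf$ and $g(\omega)=\mathbf E[f(x)\mid\omega]$. The conditional independence above gives
$$\mathcal E_T(f)=\sum_ja_je_j,\qquad e_j=\mathbf E\big[(f(x)-g(\omega))^2\mid j\big].$$
Conditioning on $\omega$ as well, and using $m\ge d$ and Lemma 4.5(a),
$$e_j\ge\operatorname{Var}_{\nu_j}f-\operatorname{Var}_{\nu_j}(P_j^mf)\ge c\operatorname{Var}_{\nu_j}f.$$
It follows that $\int(f_j-g)^2d\mathbb M_j\le2\operatorname{Var}_{\nu_j}f+2e_j\le Ce_j$.

Integrate the inequality $(f_i-f_j)^2\le2(f_i-g)^2+2(f_j-g)^2$ against $\mathbb M_i\wedge\mathbb M_j$. Lemma 4.6 gives
$$\theta(f_i-f_j)^2\le C(e_i+e_j).$$
Let $a=\sum_ja_j$ and $\bar f=a^{-1}\sum_ja_jf_j$. Then
$$\frac13\int_S(f-\bar f)^2d\mu\le\sum_ja_j\operatorname{Var}_{\nu_j}f+\frac1{2a}\sum_{i,j}a_ia_j(f_i-f_j)^2\le\frac C\theta\,\mathcal E_T(f).\tag{11}$$

By (5), $\varrho$ increases on $(0,2r]$ and decreases on $[3\sqrt d,\infty)$. From $s<r$, the radial move therefore accepts every $s'\in[r,2r]$. From $s>4\sqrt d$, it accepts every $s'\in[3\sqrt d,4\sqrt d]$. Hence $R(x,S)\ge c$ for all $x\notin S$, and
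$$c\int_{S^c}(f-\bar f)^2d\mu\le\iint_{S^c\times S}(f(x)-\bar f)^2\mu(dx)R(x,dy)\le4\mathcal E_R(f)+2\int_S(f-\bar f)^2d\mu.$$
Together with (11), this gives $\operatorname{Var}_\mu f\le C\theta^{-1}\mathcal E_{\mathcal P}(f)$. Since $\mathcal P$ is lazy, $\tau_{\rm rel}(\mathcal P)\le C/\theta\le e^{Cd^2/m}$.

*Mixing time.* We use the standard coupling bound: if $\delta_x\mathcal P^t$ and $\delta_y\mathcal P^t$ have overlap at least $\varepsilon$ for all $x,y$, then $\tau\le Ct/\varepsilon$. From any starting point, with probability at least $c$, the first step of $\mathcal P$ ends in $S$ and the second is an annealing move that does not stop in step 1.

Suppose first that $d^2/m\le\log d$. By Lemma 4.5(b), given the starting point of that annealing move and its index $j$, the law of $\omega$ is within $Ce^{-cd/\log d}\le\theta/4$ of $\mathbb M_j$. By Lemma 4.6, any two such path laws have overlap at least $\theta/2$. Steps 3 and 4 depend only on the path. So two copies of the chain can be coupled in two steps with probability $c\theta$, and $\tau\le C/\theta$.

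Suppose instead that $d^2/m>\log d$. Require in addition that the first $P_j$ transition in step 2 is an accepted move. This has conditional probability at least $\alpha/2$. By Lemma 4.4(c), the sub-probability law of the index and the position after that transition is at most $e^{Cd\log d}\sum_ja_j\,\delta_j\otimes\nu_j$. The rest of the move maps $\sum_ja_j\,\delta_j\otimes\nu_j$ to $\sum_ja_j\nu_j\le\mu$.

Thus $\delta_x\mathcal P^2\ge c\rho_x$ for some probability measure $\rho_x\le e^{Cd\log d}\mu$. After $C\tau_{\rm rel}\,d\log d$ further steps, each $\rho_x$ is within $1/4$ of $\mu$. The coupling bound gives $\tau\le C\tau_{\rm rel}\,d\log d$. This is at most $e^{Cd^2/m}$, because $d<e^{d^2/m}$. ∎

### 4.7 Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

Theorem 3.2 and part 1 of Theorem 3.1 follow from Lemmas 4.2 and 4.3. When $D$ is too small for Lemma 4.3 to apply, they hold after decreasing $c$, since $\tau$ and $\tau_{\rm rel}$ are at least $1$.

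For part 2 of Theorem 3.1, suppose first that $k>3d$. Apply Lemma 4.7 with $m=\lfloor(k-1)/3\rfloor$, for which $d^2/m\le4D$. If $k\le3d$, then $D\ge d/3$, and we use the independence sampler with proposal $N(0,2I)$, which needs two point queries. By (5), the density of $\mu$ relative to this proposal is at most $(2\kappa)^{d/2}$. Hence $\mathcal P(x,\cdot)\ge(2\kappa)^{-d/2}\mu$ for all $x$ [20], and both $\tau$ and $\tau_{\rm rel}$ are at most $e^{Cd}$.

For the upper bound in Corollary 3.3, run the sampler with $k=d^2$ for a constant number of steps. For the lower bound, use the matrix construction in Lemma 4.3 with $\delta=5/(c_1d)$, so that $\Delta=5$. Consider an algorithm with $k$ line queries and error at most $1/20$, and let $E$ be the event that its output lies in $B$. By (H1), (H2) and Lemma 4.1(c),
$$\mathbf P_1(E)\ge0.9\,(0.45-0.05)=0.36,\qquad\mathbf P_0(E)\le3e^{-5}+0.05<0.071.$$
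Then (4) forces $e^{3k\delta^2}>1.8$, and so $k\ge cd^2$. ∎
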